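# An Unavoidable Pathology of Covariance Estimators over Kolmogorov Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $d$-variate $N(0,\Sigma)$ model with $I\preceq\Sigma\preceq3I$, and its neighborhood of small radius $\varepsilon$ in the halfspace Kolmogorov distance. The minimum distance functional has operator-norm bias $O(\varepsilon)$ there. We show that every estimator with bias of this order has a quadratic form whose variance is at least of order $\varepsilon d/n$ at some symmetric normal mixture in the neighborhood. This order is attained when $\varepsilon\ge d^{\delta-1}$ for a fixed $\delta>0$ and $n\ge2d/\varepsilon^2$. Even a small constant bound on the bias forces a variance of order at least $\varepsilon^{3/2}d/n$.

*AMS subject classifications.* Primary 62F35; secondary 62H12.

*Key words and phrases.* Minimum distance, maximum bias, fingerprinting, Lipschitz extension.

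## 1. Introduction

Minimum distance (MD) estimators have small bias over neighborhoods defined by their own distance [Donoho and Liu (1988a)]. Their variance over the same neighborhoods can be very poor. Donoho and Liu (1988b) showed that the minimum Kolmogorov distance estimator of normal location has unbounded asymptotic variance in every Kolmogorov neighborhood of the model. In that problem the remedy is to change the estimator, for instance to one based on the Hilbertian Cramér–von Mises distance.

This paper asks how far their result extends from the MD estimator to *all estimators with the same order of bias*. For a normal covariance matrix in high dimensions, we show that no change of estimator is a remedy. At the model, every quadratic form of the sample covariance has variance $O(1/n)$. But if the bias over a Kolmogorov $\varepsilon$-neighborhood is to be $O(\varepsilon)$, some quadratic form must have variance of order at least $\varepsilon d/n$ somewhere in the neighborhood. The distributions responsible are smooth and symmetric. We also construct an estimator which attains the bound when $\varepsilon d$ is at least a fixed power of $d$ and $n\ge2d/\varepsilon^2$.

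Earlier work on robust covariance estimation, such as Chen, Gao and Ren (2018) and Zhu, Jiao and Steinhardt (2022), bounds the total error and does not separate out the variance. He and Simpson (1993) gave bias bounds which grow with the dimension, for locally linear estimators. Bias–variance inequalities for arbitrary estimators appear in Low (1995) and Derumigny and Schmidt-Hieber (2023), for nonparametric and sparse models. Iverson, Kamath, Mouzakis and Smith (2026) bound from below the response of mean estimators to adversarial changes in the sample. We know of no earlier result showing that dimension-free bias forces the variance of a single quadratic form to grow with $d$.

Our main tool comes from differential privacy. It is the fingerprinting method of Bun, Ullman and Vadhan (2018), adapted to covariance matrices by Kamath, Mouzakis and Singhal (2022) and by Narayanan (2023), whose inverse Wishart argument we borrow. Those authors apply the method to the observations. We apply it to the components of the *population*, and this yields a bound at every sample size.

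**Some notation.** The data $X_1,\dots,X_n$ are i.i.d. from a law $P$ on $\mathbb R^d$. We write $\Phi_\Sigma=N(0,\Sigma)$ and $\Theta=\{\Sigma:I\preceq\Sigma\preceq3I\}$. The halfspace Kolmogorov and Hellinger distances are given by
$$\mu(P,Q)=\sup_{u,t}|P\{u\cdot X\le t\}-Q\{u\cdot X\le t\}|,\qquad H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2 .$$
The neighborhood $\mathcal N_\varepsilon$ consists of all $P$ with $\mu(P,\Phi_\Sigma)\le\varepsilon$ for some $\Sigma\in\Theta$. For symmetric matrices, $\|A\|$, $\|A\|_2$ and $\|A\|_1$ are the operator, Frobenius and trace norms, and $\langle A,B\rangle=\operatorname{tr}AB$. The letters $c,C$ denote positive absolute constants which may change from line to line.

Estimators and functionals are Borel measurable, with values in the symmetric matrices. A functional $T$ has *bias at most $b$* over $\mathcal N_\varepsilon$ if
$$\|T(P)-\Sigma\|\le b\quad\text{whenever }\Sigma\in\Theta\text{ and }\mu(P,\Phi_\Sigma)\le\varepsilon. \tag{1.1}$$
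An estimator $T_n$ has bias at most $b$ if $T(P)=E_PT_n$ exists and satisfies (1.1). The least variance compatible with bias $b$ is
$$V_n(\varepsilon,b)=\inf_{T_n}\ \sup_{P\in\mathcal N_\varepsilon}\ \sup_{|u|=1}\ n\operatorname{Var}_P(u^\top T_nu),$$
where the infimum is over such estimators.

On $\Theta$ we have $\|\Sigma-\Sigma'\|\le C\mu(\Phi_\Sigma,\Phi_{\Sigma'})$. By the triangle inequality the MD functional has bias at most $C\varepsilon$, and so does the MD estimator once $n\ge d/\varepsilon^2$.

## 2. Pathologies of all estimators with small bias

We give the lower bound in two forms. The first concerns variances, and the second requires no moments.

**Large variance.** For $0<\varepsilon\le b\le1$ put
$$\rho=\rho(\varepsilon,b)=\begin{cases}(\varepsilon/b)^{2/3},& b\le\varepsilon^{1/2},\\ \varepsilon^{1/3},&\varepsilon^{1/2}\le b\le\varepsilon^{1/3},\\ (\varepsilon/b)^{1/2},& \varepsilon^{1/3}\le b.\end{cases}$$
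In all three ranges, $\rho\ge(\varepsilon/b)^{2/3}$ and $\rho\ge\varepsilon^{1/2}$.

**THEOREM 1.** *There is an absolute $c>0$ with the following property. Let $d,n\ge1$ and $0<\varepsilon\le b\le c$. For every estimator $T_n$ with bias at most $b$ over $\mathcal N_\varepsilon$, there are a unit vector $u$ and a finite normal mixture $P\in\mathcal N_\varepsilon$, symmetric about $0$, such that*
$$n\operatorname{Var}_P(u^\top T_nu)\ge c\,(1+\rho\,\varepsilon d).$$

The proofs are collected in Section 4. Note that no single quadratic form is hard to estimate. For a given $u$, inverting the empirical frequency of $\{|u\cdot X|\le1\}$ and truncating to $[1,3]$ estimates $u^\top\Sigma u$ with bias $O(\varepsilon+n^{-1/2})$ and variance $O(1/n)$. The theorem says that estimates this good cannot be the quadratic forms of one matrix.

The geometry is simplest when $b$ is a multiple of $\varepsilon$. The neighborhood contains mixtures having on the order of $d$ small components, each with mass about $\varepsilon/d$ and at distance about $\sqrt d$ from the origin. Replacing one component changes the covariance by about $\varepsilon$. This is within the bias allowance, so a functional may ignore any particular component. But it must follow their combined effect, and we show that it must therefore respond to some replacement by an amount of order $\varepsilon$. A replacement has Hellinger length about $\sqrt{\varepsilon/d}$. The squared ratio of response to length, $\varepsilon d$, is a Cramér–Rao bound.

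**Long confidence intervals.** An estimator may instead be compared with the functional it is meant to estimate.

**THEOREM 2.** *There is an absolute $c>0$ with the following property. Let $0<\varepsilon\le b\le c$, and let the functional $T$ have bias at most $b$ over $\mathcal N_\varepsilon$. There are a unit vector $u$ and a symmetric finite normal mixture $P_*\in\mathcal N_\varepsilon$ such that, for every Hellinger neighborhood $\mathcal U$ of $P_*$, all large $n$ and every estimator $T_n$,*
$$\sup_{P\in\mathcal U\cap\mathcal N_\varepsilon}P\Big\{|u^\top(T_n-T(P))u|\ge c\sqrt{(1+\rho\varepsilon d)/n}\Big\}\ge\tfrac14 .$$

**Interpretation.** These theorems cover MD estimators based on any distance, Hilbertian or not. If an estimator keeps $n\operatorname{Var}_P(u^\top T_nu)\le v$ for all unit $u$ and all $P\in\mathcal N_\varepsilon$, then its bias exceeds an absolute constant as soon as $d\ge Cv\varepsilon^{-3/2}$, however small $\varepsilon$ is. As in Donoho and Liu's theorem, the neighborhood is that of the Kolmogorov distance. We make no such claim for the smaller variation or contamination neighborhoods.

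## 3. A Hilbertian construction

We next show how far Theorems 1 and 2 could possibly be improved. Put
$$\lambda=\frac{\log(2+d)}{\log(2+\varepsilon d)} .$$

**THEOREM 3.** *There are absolute constants $c,C$ such that, for $0<\varepsilon\le c$ and $n\ge(d+\log(1/\varepsilon))/\varepsilon^2$, some bounded estimator $T_n$, depending on $\varepsilon$, satisfies*
$$E_P\|T_n-\Sigma\|\le C\lambda\varepsilon\quad\text{whenever }\Sigma\in\Theta\text{ and }\mu(P,\Phi_\Sigma)\le\varepsilon,$$
*and, for every distribution $P$ on $\mathbb R^d$ and every unit vector $u$,*
$$n\operatorname{Var}_P(u^\top T_nu)\le C\lambda(1+\varepsilon d).$$

Fix an admissible sample size $n_0$ and average $T_{n_0}$ over disjoint blocks of the data. The result is asymptotically normal at every $P$ about the functional $E_PT_{n_0}$, with the same bounds on bias and variance. So in a fixed dimension, unbounded variance and oscillation can both be avoided.

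If $\varepsilon d\ge d^\delta$, then $\lambda\le1/\delta$ and $\log(1/\varepsilon)\le d$. Theorems 1 and 3 then give the exact order at once.

**THEOREM 4.** *There are absolute constants $c,C$ such that, if $0<\delta<1$, $K\ge C/\delta$, $d^{\delta-1}\le\varepsilon\le c/K$ and $n\ge2d/\varepsilon^2$, then*
$$cK^{-2/3}\,\varepsilon d\ \le\ V_n(\varepsilon,K\varepsilon)\ \le\ (C/\delta)\,\varepsilon d .$$

The construction works with two Hilbertian distances, Hellinger for distributions and Frobenius for matrices. If two members of $\mathcal N_\varepsilon$ are a small Hellinger distance $h$ apart, their parameters differ by a matrix of small operator norm plus a matrix of Frobenius norm $O(h)$. This allows a Lipschitz first approximation by Kirszbraun's theorem, whose error is then reduced by repeated local averaging. The estimator is not intended for computation.

Two gaps remain. We do not know whether the factor $\lambda$ is needed when $\varepsilon d$ grows more slowly than every power of $d$. Also, for fixed small $\varepsilon$ and $b$ with $b\gg\varepsilon$, the theorems show that the large-sample variance has exact order $d$, but we do not know whether $\rho$ gives the right dependence on $\varepsilon$ and $b$.

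## 4. Proofs

**PROOF OF THEOREM 1.** If $Y$ has finite variance under $P$ and $Q$, then
$$(1-H(P,Q))\,|E_PY-E_QY|\le H(P,Q)\big(\sqrt{\operatorname{Var}_PY}+\sqrt{\operatorname{Var}_QY}\big). \tag{4.1}$$
This follows by applying Cauchy–Schwarz to $\int(Y-E_PY)(\sqrt{dQ}-\sqrt{dP})(\sqrt{dQ}+\sqrt{dP})$. Compare Derumigny and Schmidt-Hieber (2023), Section 2.

Apply Lemma 4.1 to $T(P)=E_PT_n$, and put $v=\sup_tn\operatorname{Var}_{P_t}(u^\top T_nu)$. We may suppose that $v<\infty$. The product measures satisfy $H(P_s^n,P_t^n)\le\sqrt n\,h|s-t|$. Summing (4.1) over a partition of $[0,1]$ and letting the mesh tend to zero gives
$$|u^\top(T(P_1)-T(P_0))u|\le2h\sqrt v .$$
The theorem follows from (4.2). □

**PROOF OF THEOREM 2.** Take the path of Lemma 4.1. Put $\gamma(t)=u^\top T(P_t)u$, and write the right side of (4.2) as $\sigma h$. Repeated bisection gives nested intervals $[s,t]$, shrinking to a point $t_*$, with $|\gamma(t)-\gamma(s)|\ge\sigma h(t-s)$. Let $P_*=P_{t_*}$, and fix one of these intervals on which the path lies in $\mathcal U$.

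For large $n$, divide this interval into equal parts of length between $1/(4h\sqrt n)$ and $1/(2h\sqrt n)$. Across some part, $\gamma$ changes by at least $\sigma/(4\sqrt n)$. The laws of the sample at its endpoints are within variation distance $1/2$. At one endpoint, therefore, $u^\top T_nu$ errs by at least $\sigma/(8\sqrt n)$ with probability at least $1/4$. □

**LEMMA 4.1.** *Let $0<\varepsilon\le b\le c$, and let $T$ satisfy (1.1). There are a number $h>0$, a unit vector $u$ and a path $(P_t)_{0\le t\le1}$ of symmetric finite normal mixtures in $\mathcal N_\varepsilon$, such that $H(P_s,P_t)\le h|s-t|$ and*
$$|u^\top(T(P_1)-T(P_0))u|\ge c\,h\sqrt{1+\rho\varepsilon d}. \tag{4.2}$$

**PROOF.** Let $C_0$ be a large absolute constant. If $\rho\varepsilon d\le C_0$, take any unit vector $u$, the path $P_t=\Phi_{I+2tuu^\top}$ and $h=1$. The left side of (4.2) is then at least $2-2b$. From now on suppose that $\rho\varepsilon d>C_0$.

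*The mixtures.* Let $a_0$ be a small absolute constant, fixed after Lemma 4.2. We use positive numbers $r,a$, a weight $m\in(0,1]$ and an integer $L\ge1$ such that
$$1/d\le r\le a^2\le a_0^2,\qquad rL\le1, \tag{4.3}$$
and such that either (A) $L=1$ and $a^2=r$, or (B) $m=1$. Put
$$M=mL,\qquad k=\lceil d/r^2\rceil,\qquad\Sigma_0=(1+rL)I .$$

For $y=(y_1,\dots,y_k)\in(\mathbb R^d)^k$, let $Q_y$ be the law of
$$Z+\sqrt r\,(\pm y_{j_1}\pm\dots\pm y_{j_L}).$$
Here $Z\sim\Phi_I$, the signs are fair, the labels $j_l$ are uniform on $\{1,\dots,k\}$, and all are independent. Define
$$P_y=(1-m)\Phi_{\Sigma_0}+mQ_y,\qquad S_y=\frac1k\sum_jy_jy_j^\top,\qquad\Sigma_y=\Sigma_0+Mr(S_y-I).$$
Then $P_y$ is a symmetric finite normal mixture, and $\Sigma_y\in\Theta$ whenever $\|S_y-I\|\le1$.

*The parameters.* Let $C_1\ge1$ be the constant of Lemma 4.2, and put $\varepsilon'=\varepsilon/(2C_1)$. We claim that the parameters can be chosen with $r\ge c\rho$ and
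$$\varepsilon'/2\le Mr^3\le\varepsilon',\qquad 16C_1b\le Mra. \tag{4.4}$$

For a choice of type (A), take $r=\kappa(\varepsilon/b)^{2/3}$ and $m=\varepsilon'/r^3$. This is available when $r^3\ge\varepsilon'$. It gives $Mra=\kappa^{-3/2}b/(2C_1)$, so (4.4) and $r\le a_0^2$ hold if $\kappa$ is a small absolute constant.

For a choice of type (B), take
$$a=a_0,\qquad r=\min\Big\{\varepsilon'^{\,1/3},\Big(\frac{a_0\varepsilon'}{32C_1b}\Big)^{1/2}\Big\},\qquad L=\lfloor\varepsilon'/r^3\rfloor .$$
Then (4.4) holds. For small $b$ we also have $r\le a_0^2$ and $rL\le\varepsilon'/r^2\le1$.

Now $\rho$ is the larger of $(\varepsilon/b)^{2/3}$ and $\min\{\varepsilon^{1/3},(\varepsilon/b)^{1/2}\}$. When (A) is unavailable, the first of these is at most $1/\kappa$ times the second. So the available choice with the larger $r$ has $r\ge c\rho$. Since $\rho\varepsilon d>C_0$, we also have $rd\ge1$, and $d$ exceeds any absolute constant we require.

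*The path.* Lemma 4.3 supplies $y,y'$, differing only in their first entries, with
$$\Sigma_y\in\Theta,\qquad\mu(P_y,\Phi_{\Sigma_y})\le\varepsilon/2,\qquad\|T(P_y)-T(P_{y'})\|\ge Mr^3/20 .$$
Put $y_0=y_1'$. Define $P_t$ as we defined $P_y$, but give the labels $0$ and $1$ the probabilities $\sin^2(\pi t/2)/k$ and $\cos^2(\pi t/2)/k$. Thus $P_0=P_y$ and $P_1=P_{y'}$.

The variation distance from $P_t$ to $P_0$ is at most $M/k\le Mr^3\le\varepsilon/2$, so $P_t\in\mathcal N_\varepsilon$. The label distributions at times $s$ and $t$ have squared Hellinger distance at most $\pi^2(s-t)^2/(4k)$. Squared Hellinger distance is subadditive over products, jointly convex, and not increased by Markov kernels. Hence we may take
$$h=\frac\pi2\sqrt{M/k}\le2r\sqrt{M/d}.$$
It follows that
$$\frac{\|T(P_1)-T(P_0)\|^2}{h^2}\ge\frac{Mr^4d}{1600}\ge c\rho\varepsilon d .$$
Take for $u$ an eigenvector at which the operator norm is attained. □

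For the next two lemmas we make $y$ random. Put $\nu=\lceil d/a^2\rceil$ and
$$\Lambda=\nu\Big(\sum_{i=1}^{\nu+d+1}g_ig_i^\top\Big)^{-1},$$
with $g_i$ i.i.d. $\Phi_I$. Given $\Lambda$, let $y_1,\dots,y_k$ be i.i.d. $\Phi_\Lambda$.

**LEMMA 4.2.** *There is an absolute $C_1\ge1$ such that, if $a_0$ is small enough and (4.3) holds with (A) or (B), then with probability at least $1-5e^{-d}$,*
$$\|\Lambda-I\|\le C_1a,\qquad\|S_y-\Lambda\|\le C_1r,\qquad\mu(P_y,\Phi_{\Sigma_y})\le C_1Mr^3 .$$

**PROOF.** The singular values of an $N\times d$ standard Gaussian matrix, $N\ge d$, lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek (2001)]. Taking $t=\sqrt{2d}$ gives the first two bounds outside an event of probability $4e^{-d}$. For small $a_0$ these bounds imply $\|\Lambda\|,\|S_y\|\le2$.

Condition on a value of $\Lambda$ with $\|\Lambda\|\le2$. Put $g(z)=\cos z-1+z^2/2$ and
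$$R_\omega(u)=\frac1k\sum_jg(\omega\,u\cdot y_j)-Eg(\omega\,u\cdot y_1).$$
We have $|g'(z)|\le2\min(|z|^3,|z|)$. For distinct $u,v$ in the unit ball, the increment $D=g(\omega u\cdot y_1)-g(\omega v\cdot y_1)$ therefore satisfies
$$|D|\le2|u-v|\min(\omega^4\zeta^4,\omega^2\zeta^2),\qquad\zeta=|u\cdot y_1|+|v\cdot y_1|+\frac{|(u-v)\cdot y_1|}{|u-v|}.$$
For an integer $p\ge2$, use the first bound for two factors of $|D|^p$ and the second for the rest. Since $E\zeta^{2p+4}\le C^pp!$, this gives
$$E|D|^p\le p!\,(C|u-v|\omega^4)^2(C|u-v|\omega^2)^{p-2}.$$
Bernstein's inequality now yields, for $p\ge1$,
$$\|R_\omega(u)-R_\omega(v)\|_{L^p}\le C|u-v|\big(\omega^4\sqrt{p/k}+\omega^2p/k\big).$$

Chain from $R_\omega(0)=0$ through $2^{-i}$-nets of the unit ball. Level $i$ has at most $e^{Cid}$ links, each of length at most $3\cdot2^{-i}$. Bound the largest increment at that level using $p=id$, and sum over $i$. As $d/k\le r^2$, the result is
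$$\Big\|\sup_{|u|\le1}|R_\omega(u)|\Big\|_{L^d}\le C(\omega^4r+\omega^2r^2). \tag{4.5}$$

For a unit vector $u$, put $s=u^\top\Lambda u$, $\hat s=u^\top S_yu$ and $\psi(\omega)=k^{-1}\sum_j\cos(\omega u\cdot y_j)$. With $q(x)=e^{-x}-1+x$ we have the identity
$$\psi(\omega)-e^{-\omega^2\hat s/2}=q(\omega^2s/2)-q(\omega^2\hat s/2)+R_\omega(u).$$
Since $0\le q'(x)\le x$ for $x\ge0$, the difference of the $q$ terms is at most $C\omega^4r$ in absolute value when the first two bounds hold.

Under $Q_y$, the characteristic function of $u\cdot X$ is $e^{-\tau^2/2}\psi(\tau\sqrt r)^L$. Fourier inversion and the inequality $|x^L-z^L|\le L|x-z|$ on $[-1,1]$ give
$$\mu(Q_y,\Phi_{I+rLS_y})\le CL\int e^{-\tau^2/2}\Big(\tau^4r^3+\sup_{|u|\le1}|R_{\tau\sqrt r}(u)|\Big)\frac{d\tau}{|\tau|}.$$
By (4.5) and Minkowski's inequality, the integral has $L^d$ norm at most $Cr^3$. By Markov's inequality, it is at most $eCr^3$ outside an event of probability $e^{-d}$.

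Finally, the $N(0,s)$ distribution function has a uniformly bounded second derivative in $s\ge1$. Hence
$$\mu\big((1-m)\Phi_{\Sigma_0}+m\Phi_{I+rLS_y},\ \Phi_{\Sigma_y}\big)\le Cm(1-m)(rL)^2\|S_y-I\|^2 .$$
This vanishes in case (B) and is at most $CMr^3$ in case (A). The triangle inequality completes the proof. □

We now fix $a_0$ small enough for Lemma 4.2, with $a_0\le1/(16C_1^2)$.

**LEMMA 4.3.** *In the setting of Lemma 4.2, suppose that (1.1) and (4.4) hold and that $d$ exceeds a suitable absolute constant. Let*
$$\mathcal G=\{y:\|S_y-I\|\le2C_1a,\ \mu(P_y,\Phi_{\Sigma_y})\le\varepsilon/2\}.$$
*There are $y,y'\in\mathcal G$, differing only in their first entries, with $\|T(P_y)-T(P_{y'})\|\ge Mr^3/20$.*

**PROOF.** We use the following standard facts about the inverse Wishart law; for the moments see von Rosen (1988). The mean of $\Lambda$ is $I$. Its diagonal entries have variance $2/(\nu-2)$, and the others have variance $\nu/((\nu+1)(\nu-2))$. Each $\nu/\Lambda_{ii}$ has the $\chi^2_{\nu+2}$ distribution. By conjugacy,
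$$E[\Lambda\mid y]=\frac{\nu I+\sum_jy_jy_j^\top}{\nu+k}. \tag{4.6}$$
In particular, $E\|\Lambda-I\|_2^2\ge d^2/\nu\ge a^2d/2$ and $E(\operatorname{tr}\Lambda)^4\le Cd^4$.

Define $F(y)=(T(P_y)-\Sigma_0)/(Mr)$ on $\mathcal G$, and $F=0$ elsewhere. For $y\in\mathcal G$ we have $\Sigma_y\in\Theta$, so (1.1) and (4.4) give
$$\|F(y)-(S_y-I)\|_1\le\frac{db}{Mr}\le\frac{ad}{16C_1}.$$
Thus $\|F\|_1\le d$ everywhere.

On the event of Lemma 4.2 we have $y\in\mathcal G$. There $\|F-(\Lambda-I)\|_1\le ad/(8C_1)$, because $r\le aa_0$. Consequently, on that event,
$$\langle F,\Lambda-I\rangle\ge\|\Lambda-I\|_2^2-a^2d/8 .$$
By Cauchy–Schwarz, the complementary event contributes at most $Cd^2e^{-d/2}$ to the expectation of either side. Since $a^2d\ge1$ and $d$ is large, $E\langle F,\Lambda-I\rangle\ge a^2d/4$. Conditioning on $y$ and using (4.6), we obtain
$$\sum_{j=1}^kE\langle F(y),\,y_jy_j^\top-\Lambda\rangle=\nu E\langle F(y),\Lambda-I\rangle\ge d^2/4. \tag{4.7}$$

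The $k$ terms on the left are equal. Form $y'$ by replacing $y_1$ with a conditionally independent draw from $\Phi_\Lambda$. Then $E\langle F(y'),y_1y_1^\top-\Lambda\rangle=0$.

Let $D_*$ be the supremum of $\|F(y)-F(y')\|$ over pairs in $\mathcal G$ differing only in their first entries. The norm $\|y_1y_1^\top-\Lambda\|_1$ is at most $|y_1|^2+\operatorname{tr}\Lambda$, which has mean $2d$ and $L^2$ norm at most $Cd$. Splitting according to whether both $y$ and $y'$ lie in $\mathcal G$, we get from (4.7)
$$\frac{d^2}{4k}\le E\big[\|F(y)-F(y')\|\,\|y_1y_1^\top-\Lambda\|_1\big]\le2dD_*+Cd^2e^{-d/2}.$$
As $k\le2d/r^2\le2d^3$, it follows for large $d$ that $D_*>d/(10k)\ge r^2/20$. Multiplying by $Mr$ proves the lemma. □

**PROOF OF THEOREM 3.** We construct a functional which is Lipschitz in Hellinger distance, and then turn it into an estimator.

*Rounding.* Choose $R_0$ so that a $N(0,3d)$ variable exceeds $R_0$ in absolute value with probability at most $\varepsilon$. Let $q$ be a Borel map of $\mathbb R^d$ onto a finite set $\mathcal X\subset\mathbb R^d$ which moves each point of $[-R_0,R_0]^d$ by at most $\varepsilon$. Write $P^q$ for the law of $q(X)$.

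A point $x$ outside the cube has $|s\cdot x|>R_0$ for at least half of the sign vectors $s$. So if $\mu(P,\Phi_\Sigma)\le\varepsilon$, the complement of the cube has probability at most $6\varepsilon$, and
$$\mu(P^q,\Phi_\Sigma)\le8\varepsilon. \tag{4.8}$$

Put $\varepsilon_1=C_3\varepsilon$, where the absolute constant $C_3\ge8$ is specified after (4.12). Represent a measure $Q$ on $\mathcal X$ by the vector $\sqrt Q\in\mathbb R^{\mathcal X}$, so that Hellinger distance becomes Euclidean distance. The set
$$\mathcal D=\{(\sqrt Q,\Sigma):Q\text{ a probability on }\mathcal X,\ \Sigma\in\Theta,\ \mu(Q,\Phi_\Sigma)\le\varepsilon_1\}$$
is compact and nonempty.

*A first approximation.* Put $w=\sqrt{2+\varepsilon_1d}$ and $\eta=\varepsilon_1\sqrt d/w\le\sqrt{\varepsilon_1}$. We take $\varepsilon$ so small that $\sqrt{\varepsilon_1}\le\delta_0/3$, where $\delta_0=1/120$. By Lemma 4.4(i), any $(x,\Sigma),(x',\Sigma')\in\mathcal D$ with $|x-x'|\le1/2$ satisfy
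$$\|\Sigma-\Sigma'\|_2\le Cw(\eta+|x-x'|). \tag{4.9}$$

Choose a maximal $\eta$-separated set $N$ among the first coordinates of $\mathcal D$. For $x\in N$, choose $F_0(x)$ with $(x,F_0(x))\in\mathcal D$. By (4.9) and Lemma 4.5, $F_0$ extends to $N^\circ=\{x:\operatorname{dist}(x,N)<\delta_0\}$ with
$$\|F_0(x)-F_0(x')\|_2\le Cw|x-x'|\quad\text{for }|x-x'|\le\delta_0 .$$
For $(x,\Sigma)\in\mathcal D$, comparison with the nearest point of $N$ gives
$$\|F_0(x)-\Sigma\|_2\le\beta,\qquad\beta=Cw\eta=C\varepsilon_1\sqrt d .$$

*Local averaging.* Let $C_2$ be the constant of Lemma 4.4(ii). Put $\ell=C_2w$ and $\alpha=C_2(\varepsilon_1+\beta^2/\ell^2)$, so that $\alpha\le C\varepsilon_1$. Let $\mathcal R_j$ be the map which Lemma 4.6 associates with $\ell$ and the set
$$\Gamma_j=\{(x,\Sigma+A):(x,\Sigma)\in\mathcal D,\ \|A\|\le j\alpha\},$$
the matrices being given the Frobenius norm. Define $F_{j+1}(x)=\mathcal R_j(x,F_j(x))$ on $N^\circ$.

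We claim that for every $(x,\Sigma)\in\mathcal D$,
$$F_j(x)=\Sigma+A+B\quad\text{with }\|A\|\le j\alpha,\quad\|B\|_2\le\beta w^{-j}. \tag{4.10}$$
This holds for $j=0$. If it holds for $j$, then $(x,\Sigma+A)\in\Gamma_j$, and Lemma 4.6 gives
$$F_{j+1}(x)=\sum_ip_i(\Sigma_i+A_i),\qquad\sum_ip_i|x_i-x|^2\le\beta^2w^{-2j}/\ell^2,$$
where $(x_i,\Sigma_i)\in\mathcal D$ and $\|A_i\|\le j\alpha$. Decompose each $\Sigma_i-\Sigma$ by Lemma 4.4(ii) and average. The first parts, together with the $A_i$, have operator norm at most $j\alpha+\alpha$. The second parts have Frobenius norm at most $C_2\beta w^{-j}/\ell=\beta w^{-j-1}$. This proves (4.10).

Stop at $J=\lceil\lambda\rceil$, for which $w^J\ge\sqrt d$. Then $\|F_J(x)-\Sigma\|\le C\lambda\varepsilon$ on $\mathcal D$. Each step adds at most $4\ell^2$ to the squared local Lipschitz constant, so $F_J$ is locally Lipschitz with constant $Cw\sqrt\lambda$. Also $\|F_J\|\le3+J\alpha\le C$ throughout $N^\circ$, since $\lambda\le1+\log_2(1/\varepsilon)$.

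Multiply $F_J$ by a piecewise linear function of $\operatorname{dist}(x,N)$ which is $1$ up to $\delta_0/3$ and $0$ beyond $2\delta_0/3$. Extending by zero gives a map $F$ on all of $\mathbb R^{\mathcal X}$ with $\|F\|\le C$ and
$$\|F(x)-\Sigma\|\le C\lambda\varepsilon\ \text{ on }\mathcal D,\qquad\|F(x)-F(x')\|\le\ell_*|x-x'|,\qquad\ell_*^2=C\lambda(1+\varepsilon d). \tag{4.11}$$

*The estimator.* We weight the observations at random, in the spirit of Rubin (1981). Let $U_1,\dots,U_n$ be i.i.d. uniform on $[0,1]$, independent of the data, and put
$$\hat P=\frac3n\sum_iU_i^2\,\delta_{q(X_i)},\qquad T_n=E\big[F(\sqrt{\hat P})\mid X_1,\dots,X_n\big].$$

For the variance, let $Y=u^\top F(\sqrt{\hat P})u$. With the data fixed, $Y$ is a Lipschitz function of $(U_1,\dots,U_n)$ with constant $\ell_*\sqrt{3/n}$. Let $Y_i$ be its value when $U_i$ is set to $0$. Then $Y_i$ depends on neither $U_i$ nor $X_i$, and almost surely
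$$(Y-Y_i)^2\le\int_0^1(\partial Y/\partial U_i)^2\,dU_i .$$
The Efron–Stein inequality, applied to the independent pairs $(X_i,U_i)$, gives for every $P$
$$\operatorname{Var}_P(u^\top T_nu)\le\operatorname{Var}Y\le\sum_iE(Y-Y_i)^2\le E|\nabla_UY|^2\le3\ell_*^2/n .$$

For the error, suppose that $\mu(P,\Phi_\Sigma)\le\varepsilon$. Let $\Delta$ be the supremum of $|\hat P(A)-P^q(A)|$ over halfspaces $A$. The maximal inequality for bounded VC classes gives $E\Delta\le C\sqrt{d/n}$ [van der Vaart and Wellner (1996)]. Changing one pair $(X_i,U_i)$ changes $\Delta$ by at most $3/n$. So the bounded differences inequality gives an absolute $C_4$ with
$$\Pr\{\Delta>C_4\varepsilon\}\le e^{-2n\varepsilon^2}\le\varepsilon^2. \tag{4.12}$$
Set $C_3=8+2C_4$.

Let $s$ be the total mass of $\hat P$. Then $|s-1|\le\Delta$ and $\mu(\hat P/s,P^q)\le2\Delta$. By (4.8) and (4.12), the pair $\big((\hat P/s)^{1/2},\Sigma\big)$ lies in $\mathcal D$ with probability at least $1-\varepsilon^2$. The distance between $\hat P^{1/2}$ and $(\hat P/s)^{1/2}$ is $|\sqrt s-1|$, whose mean is at most $n^{-1/2}$. Therefore (4.11) gives
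$$E_P\|T_n-\Sigma\|\le C\lambda\varepsilon+C\varepsilon^2+\ell_*/\sqrt n\le C\lambda\varepsilon.\qquad\square$$

**LEMMA 4.4.** *Let $\Sigma,\Sigma'\in\Theta$, $\mu(P,\Phi_\Sigma)\le\varepsilon_1$, $\mu(Q,\Phi_{\Sigma'})\le\varepsilon_1$ and $h=H(P,Q)$.*

(i) *If $h\le1/2$, then $\Sigma'-\Sigma=A+B$ with $\|A\|\le C(\varepsilon_1+h\sqrt{\varepsilon_1})$ and $\|B\|_2\le Ch$.*

(ii) *For every $h$, $\Sigma'-\Sigma=A+B$ with $\|A\|\le C_2(\varepsilon_1+h^2)$ and $\|B\|_2\le C_2h$, where $C_2$ is absolute.*

**PROOF.** Part (ii) follows from (i) when $h\le1/2$. Otherwise take $B=0$.

For (i), let $W\succeq0$ have trace $1$, let $\xi\sim N(0,W)$, and put $f(x)=(1+x^\top Wx)^{-1/2}$. Gaussian integration gives
$$f(x)=E\,e^{-(\xi\cdot x)^2/2},\qquad f(x)^3=E\big[(1-(\xi\cdot x)^2)e^{-(\xi\cdot x)^2/2}\big].$$
Each integrand is a fixed function of bounded variation evaluated at $\xi\cdot x$. So the expectations of $f$ and $f^3$ under $P$ are within $C\varepsilon_1$ of those under $\Phi_\Sigma$.

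Let $\bar f=E_{\Phi_\Sigma}f$. By Jensen's inequality $\bar f\ge1/2$, and therefore
$$(f-\bar f)^2\le(f-\bar f)^2(f+2\bar f)=f^3-3\bar f^2f+2\bar f^3\le3(f-\bar f)^2 .$$
Thus $\operatorname{Var}_Pf\le3\operatorname{Var}_{\Phi_\Sigma}f+C\varepsilon_1$. Now $f$ is a $\frac12$-Lipschitz function of $x^\top Wx$, whose variance under $\Phi_\Sigma$ is at most $18\|W\|_2^2$. Hence $\operatorname{Var}_Pf\le C(\|W\|_2^2+\varepsilon_1)$, and the same holds for $Q$. By (4.1),
$$|E_{\Phi_\Sigma}f-E_{\Phi_{\Sigma'}}f|\le C(\varepsilon_1+h\sqrt{\varepsilon_1}+h\|W\|_2). \tag{4.13}$$

Put $D=\Sigma'-\Sigma$, and suppose that the range of $W$ lies in the span of the eigenvectors of $D$ with positive eigenvalues. Then $\xi^\top D\xi\ge0$. Since $E_{\Phi_\Sigma}f=E(1+\xi^\top\Sigma\xi)^{-1/2}$, the left side of (4.13) is at least
$$\tfrac12E\big[\xi^\top D\xi\,(1+3|\xi|^2)^{-3/2}\big].$$
A nonnegative Gaussian quadratic form has second moment at most three times its squared mean. So Cauchy–Schwarz gives $E[\xi^\top D\xi\,|\xi|^2]\le3\langle W,D\rangle$. Jensen's inequality, under the law of $\xi$ weighted by $\xi^\top D\xi$, now bounds the last display below by $\frac12 10^{-3/2}\langle W,D\rangle$.

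By homogeneity, every $W\succeq0$ with such a range satisfies
$$\langle W,D\rangle\le t\operatorname{tr}W+Ch\|W\|_2,\qquad t=C(\varepsilon_1+h\sqrt{\varepsilon_1}).$$
Taking $W=(D-tI)_+$ gives $\|(D-tI)_+\|_2\le Ch$. Exchanging $P$ and $Q$ gives the same bound for $(-D-tI)_+$. Put $B=(D-tI)_+-(-D-tI)_+$. Then $\|D-B\|\le t$. □

**LEMMA 4.5.** *Let $f$ map a nonempty subset $N$ of one Euclidean space into another, with $|f(x)-f(x')|\le\ell|x-x'|$ whenever $|x-x'|\le1/2$. Put $\delta_0=1/120$. Then $f$ extends to $\{x:\operatorname{dist}(x,N)<\delta_0\}$ so that $|f(x)-f(x')|\le12\ell|x-x'|$ whenever $|x-x'|\le\delta_0$.*

**PROOF.** Rescale the target so that $\ell=1$. Let $\Psi(\theta)\in L^2$ be the square root of the $N(\theta,I)$ density on the target space. Then $\langle\Psi(\theta),\Psi(\theta')\rangle=e^{-|\theta-\theta'|^2/8}$, and so $\Psi\circ f$ is $3$-Lipschitz on all of $N$. By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant. Let $G$ be such an extension of $\Psi\circ f$.

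We return to the target by minimum Hellinger distance projection. Suppose that $\|z-\Psi(\theta_0)\|\le1/20$, and put $A_z(\theta)=\langle z,\Psi(\theta)\rangle$. For $|\theta-\theta_0|\ge1$,
$$A_z(\theta)\le e^{-1/8}+\tfrac1{20}<\tfrac{19}{20}\le A_z(\theta_0).$$
The first and second derivatives of $\Psi$ in a unit direction have norms $1/2$ and $\sqrt3/4$. So on $|\theta-\theta_0|\le1$ the Hessian of $A_z$ is at most
$$\big(-\tfrac3{16}e^{-1/8}+\tfrac1{40}\big)I\preceq-\tfrac18I .$$
Thus $A_z$ has a unique global maximizer $\Pi(z)$, and it lies in the interior of this ball.

If $z'$ is also within $1/20$ of $\Psi(\theta_0)$, then
$$\tfrac18|\Pi(z)-\Pi(z')|\le|\nabla A_z(\Pi(z'))-\nabla A_{z'}(\Pi(z'))|\le\tfrac12\|z-z'\| .$$
Any two points $x,x'$ as in the conclusion lie within $2\delta_0$ of a common $x_0\in N$. Their images under $G$ lie within $1/20$ of $\Psi(f(x_0))$. Hence $\Pi\circ G$ is the required extension. □

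The last lemma uses a convex envelope, as do the convex-analytic proofs of Kirszbraun's theorem; see Azagra, Le Gruyer and Mudarra (2021).

**LEMMA 4.6.** *Let $\Gamma$ be a nonempty compact subset of a product $E_1\times E_2$ of Euclidean spaces, and let $\ell>0$. There is a map $\mathcal R:E_1\times E_2\to E_2$ with*
$$|\mathcal R(x,t)-\mathcal R(x',t')|^2\le4\ell^2|x-x'|^2+|t-t'|^2 .$$
*Moreover, each $\mathcal R(x,t)$ is a finite convex combination $\sum p_i\theta_i$, with $(x_i,\theta_i)\in\Gamma$, such that*
$$\ell^2\sum_ip_i|x_i-x|^2\le|\theta-t|^2\quad\text{whenever }(x,\theta)\in\Gamma .$$

**PROOF.** Rescale so that $\ell=1$. Let $\varphi(\bar x,\bar\theta)$ be the least value of $\sum p_i|x_i|^2$ among convex combinations of points of $\Gamma$ with mean $(\bar x,\bar\theta)$, and $+\infty$ if there are none. This is the lower boundary of the compact convex hull of $\{(x,\theta,|x|^2):(x,\theta)\in\Gamma\}$. So the least value is attained, and $\varphi$ is convex and lower semicontinuous.

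By Moreau (1965), the function
$$\varphi(\bar x,\bar\theta)+|\bar x-2x|^2+|\bar\theta-t|^2$$
has a unique minimizer $(\bar x,\bar\theta)$, which is a $1$-Lipschitz function of $(2x,t)$. Put $\mathcal R(x,t)=\bar\theta$. This gives the first assertion.

After subtracting $2|x|^2$, the quantity minimized equals
$$\sum_ip_i|x_i-x|^2+|\bar x-x|^2+|\bar\theta-t|^2 .$$
Comparison with the point mass at $(x,\theta)$ gives the second assertion. □
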